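\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Stability Proof for Approximately Optimal
Trajectory Tracking under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kamalapurkar, Dinh, Bhasin, and Dixon showed that an actor-critic controller
for known control affine systems has ultimately bounded tracking and policy
errors, provided the value function is continuously differentiable, the
regressor is persistently exciting, and the gains satisfy conditions that
depend on the initial error. This paper derives their theorem from one
pointwise Lyapunov inequality, without estimating the errors over excitation
intervals. The proof uses only part of their gain conditions and yields an
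ultimate bound no larger than theirs.
\end{abstract}

\section{Introduction}

Actor-critic methods learn an optimal feedback law while the system is running.
A critic fits the value function, and an actor turns that fit into a control
input. Since the input depends on weights that are still being learned, the
state and the weights must be analyzed together. Continuous time results of
this kind for regulation include \cite{VL10,Bhasin13}.

Kamalapurkar, Dinh, Bhasin, and Dixon \cite{KDBD} treat tracking by appending
the desired trajectory to the tracking error. Under persistence of excitation
(PE) and a list of gain conditions, their Theorem~1 states that the tracking
error and the policy error are ultimately bounded. Their proof retains
dissipation of the critic error only in the direction of the regressor. It
therefore integrates the Lyapunov derivative over each excitation interval,
estimates the motion of all the errors within the interval
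\cite[Lemmas 3 and 4]{KDBD}, and ends with an induction over the intervals.

A least squares estimator with forgetting also dissipates its error in every
direction at every instant, if the error is weighted by the inverse of the gain
matrix. This fact is classical \cite{JJBA82}, \cite[Section 4.3]{IS96}. The
closest use of it to the present one is by Kamalapurkar, Rosenfeld, and Dixon
\cite[Lemma 1 and Theorem 3]{KRD}, who give a pointwise analysis of an
actor-critic regulator. A pointwise analysis of tracking is given in
\cite{KAWD}, under a rank condition and with bounds on the value function taken
from \cite{KDBD}. Neither result covers the controller of \cite{KDBD}. Both
evaluate the Bellman error away from the trajectory and add compensating terms
to the actor update. Both also use two-sided bounds on the gain matrix, which
is updated with a different normalization or with saturation.

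In this paper, a pointwise proof is given for the controller, update laws, and
Lyapunov function of \cite{KDBD}, all unchanged. Three observations keep it
short. First, the Bellman error enters the derivative of the critic term as a
difference of two squares, so that the regressor drops out and no compensation
is needed. Second, if the critic error is kept in the weighted norm throughout,
the gain matrix needs a lower bound only at the initial time. Third, positivity
of the value function follows at once from the Hamilton-Jacobi-Bellman (HJB)
equation. Theorem~\ref{thm:main} is the resulting statement.
Corollary~\ref{cor:source} checks that it contains \cite[Theorem 1]{KDBD} and
the bounds obtained in its proof. Some notation in \cite{KDBD} is undefined or
used inconsistently, and the reading adopted here is stated before the
corollary. No lemma of \cite{KDBD} is used.

\section{Formulation of the tracking problem}

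The setting of this section and the next is that of \cite{KDBD}. The plant is
$\dot x=f(x)+g(x)u$, with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, known locally
Lipschitz $f$ and $g$, and $f(0)=0$. The desired trajectory is $x_d$, and the
tracking error is $e\triangleq x-x_d$.

\begin{assumption}\label{as:g}
The matrix $g$ has full column rank, $g$ and
$g^+\triangleq(g^\top g)^{-1}g^\top$ are bounded, and $g^+$ is locally
Lipschitz.
\end{assumption}

\begin{assumption}\label{as:xd}
The signal $x_d$ is a bounded solution of $\dot x_d=h_d(x_d)$, where $h_d$ is
locally Lipschitz and $h_d(0)=0$.
\end{assumption}

Let $u_d\triangleq g^+(x_d)(h_d(x_d)-f(x_d))$, $\mu\triangleq u-u_d$, and
$\zeta\triangleq[e^\top,x_d^\top]^\top$. Then
$\dot\zeta=F(\zeta)+G(\zeta)\mu$, where
\[
F\triangleq\begin{bmatrix}f(e+x_d)-h_d(x_d)+g(e+x_d)u_d\\ h_d(x_d)\end{bmatrix},
\qquad
G\triangleq\begin{bmatrix}g(e+x_d)\\0\end{bmatrix}.
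\]
The function $F$ is locally Lipschitz, and $F(0)=0$. The cost is the infinite
horizon integral of
\[
r(\zeta,\mu)\triangleq e^\top Qe+\|\mu\|_R^2,
\qquad \|\mu\|_R^2\triangleq\mu^\top R\mu,
\]
where $Q$ and $R$ are symmetric and positive definite. The smallest eigenvalue
of $Q$ is denoted by $\underline q$, and a prime denotes
$\partial/\partial\zeta$.

\section{Approximate optimal controller}

As in \cite{KDBD}, it is assumed throughout that an optimal policy $\mu^*$
exists, and that the optimal value function
$V^*:\mathbb{R}^{2n}\to\mathbb{R}_{\geq0}$ is continuously differentiable and
satisfies the HJB equation
\begin{equation}\label{eq:HJB}
V^{*\prime}(F+G\mu^*)+r(\zeta,\mu^*)=0,\qquad
\mu^*=-\tfrac12R^{-1}G^\top V^{*\prime\top}.
\end{equation}
Write $V^*=W^\top\sigma+\epsilon$, where
$\sigma:\mathbb{R}^{2n}\to\mathbb{R}^N$ is a continuously differentiable basis,
$\|W\|\leq\overline W$, and $\epsilon$ is the reconstruction error. The critic
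and the actor hold estimates $\hat W_c$ and $\hat W_a$ of $W$, and the
controller is
\begin{equation}\label{eq:control}
u=u_d+\mu,\qquad \mu=-\tfrac12R^{-1}G^\top\sigma^{\prime\top}\hat W_a.
\end{equation}
With $\omega\triangleq\sigma'(F+G\mu)$,
$\rho\triangleq1+\nu\omega^\top\Gamma\omega$, the regressor
$\psi\triangleq\omega/\sqrt\rho$, and the Bellman error
$\delta\triangleq\hat W_c^\top\omega+r(\zeta,\mu)$, the update laws are
\begin{equation}\label{eq:update}
\dot{\hat W}_c=-\eta_c\Gamma\frac{\omega}{\rho}\delta,\qquad
\dot\Gamma=\eta_c\left(\lambda\Gamma-\Gamma\psi\psi^\top\Gamma\right),\qquad
\dot{\hat W}_a=-\eta_{a1}(\hat W_a-\hat W_c)-\eta_{a2}\hat W_a.
\end{equation}
Here $\nu,\eta_c,\eta_{a1},\eta_{a2}>0$ are gains, $\lambda\in(0,1)$ is the
forgetting factor, and $\Gamma$ takes values in the symmetric positive definite
matrices. Fix any maximal solution of the closed loop starting at time $t_0$.
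All times below belong to its interval of existence.

\begin{assumption}\label{as:PE}
There are $T,\underline\psi>0$ such that
$\int_t^{t+T}\psi\psi^\top d\tau\geq\underline\psi I$ on every interval
$[t,t+T]$.
\end{assumption}

Let $\tilde W_c\triangleq W-\hat W_c$, $\tilde W_a\triangleq W-\hat W_a$,
$\mathcal G\triangleq GR^{-1}G^\top$, and
$\mathcal G_\sigma\triangleq\sigma'\mathcal G\sigma^{\prime\top}$. The policy
error is
\begin{equation}\label{eq:policyerror}
\mu-\mu^*=\tfrac12R^{-1}G^\top
\left(\sigma^{\prime\top}\tilde W_a+\epsilon^{\prime\top}\right).
\end{equation}
Define
$\Delta\triangleq\delta+\tilde W_c^\top\omega=W^\top\omega+r(\zeta,\mu)$.
Completing the square in \eqref{eq:HJB} gives
$V^{*\prime}(F+G\mu)+r(\zeta,\mu)=\|\mu-\mu^*\|_R^2$, so
$\Delta=\|\mu-\mu^*\|_R^2-\epsilon'(F+G\mu)$. When \eqref{eq:policyerror} and
$G\mu=-\frac12\mathcal G\sigma^{\prime\top}(W-\tilde W_a)$ are substituted, the
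terms linear in $\tilde W_a$ cancel, leaving
\begin{equation}\label{eq:Delta}
\Delta=\tfrac14\tilde W_a^\top\mathcal G_\sigma\tilde W_a
+\left(\tfrac14\epsilon'+\tfrac12W^\top\sigma'\right)
\mathcal G\epsilon^{\prime\top}-\epsilon'F.
\end{equation}

Let $Z\triangleq[e^\top,\tilde W_c^\top,\tilde W_a^\top]^\top$, fix
$\overline Z>0$, and let $\mathcal Z\triangleq\{Z:\|Z\|^2\leq\overline Z\}$.
Let $K$ be the closure of $\{x_d(t):t\geq t_0\}$. By compactness, there are
positive constants $\overline{\epsilon'},L_F,\iota_1,\dots,\iota_4$ such that,
for $\|e\|^2\leq\overline Z$ and $x_d\in K$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\epsilon'\|\leq\overline{\epsilon'},\qquad
\|F\|\leq L_F\|\zeta\|,\qquad
\left|\left(\tfrac14\epsilon'+\tfrac12W^\top\sigma'\right)
\mathcal G\epsilon^{\prime\top}\right|
+\overline{\epsilon'}L_F\|x_d\|\leq\iota_1,\\
\|\mathcal G_\sigma\|\leq\iota_2,\qquad
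\epsilon'\mathcal G\epsilon^{\prime\top}\leq\iota_3,\qquad
\tfrac12\left\|W^\top\mathcal G_\sigma
+\epsilon'\mathcal G\sigma^{\prime\top}\right\|\leq\iota_4.
\end{gathered}
\end{equation}
These are the constants of \cite[(23)]{KDBD}.

\section{Stability analysis}

Write $V^*(e,x_d)$ for $V^*(\zeta)$. The Lyapunov function is
\[
V_L(Z,t)\triangleq V^*(e,x_d(t))
+\tfrac12\tilde W_c^\top P(t)\tilde W_c+\tfrac12\|\tilde W_a\|^2,
\qquad P\triangleq\Gamma^{-1}.
\]
Fix $\underline\varphi>0$ such that $\Gamma(t_0)\geq\underline\varphi I$. Two
lemmas supply the remaining quantities that appear in the gain conditions. The
first is standard (cf.\ \cite[Corollary 4.3.2]{IS96} and \cite[Lemma 1]{KRD}).

\begin{lem}\label{lem:P}
Under Assumption~\ref{as:PE}, there is a $\underline\gamma>0$ such that
\begin{equation}\label{eq:Plower}
P(t)\geq\underline\gamma I\quad\text{for all }t.
\end{equation}
\end{lem}
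\begin{IEEEproof}
By \eqref{eq:update},
\begin{equation}\label{eq:Pdot}
\dot P=-\eta_c\lambda P+\eta_c\psi\psi^\top,
\end{equation}
so $P(t)=\exp(-\eta_c\lambda(t-t_0))P(t_0)
+\eta_c\int_{t_0}^t\exp(-\eta_c\lambda(t-\tau))\psi\psi^\top d\tau$. Keep only
the first term if $t\leq t_0+T$, and only the integral over $[t-T,t]$
otherwise. This gives \eqref{eq:Plower} with
$\underline\gamma=\exp(-\eta_c\lambda T)
\min(\|\Gamma(t_0)\|^{-1},\eta_c\underline\psi)$.
\end{IEEEproof}

\begin{lem}\label{lem:V}
Suppose that $f(x_d)+g(x_d)u_d=h_d(x_d)$ along the desired trajectory. Then
there are class $\mathcal K$ functions $\underline{v_l},\overline{v_l}$ on
$[0,\overline Z]$ such that, for all $Z\in\mathcal Z$ and all $t$,
\begin{equation}\label{eq:K}
\underline{v_l}(\|Z\|^2)\leq V_L(Z,t),\qquad
V^*(e,x_d(t))+\frac{\|\tilde W_c\|^2}{2\underline\varphi}
+\frac{\|\tilde W_a\|^2}{2}\leq\overline{v_l}(\|Z\|^2).
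\end{equation}
\end{lem}
\begin{IEEEproof}
The input $\mu=0$ maintains $e=0$ at no cost, so $V^*(0,x_d(t))=0$, and by
continuity $V^*$ vanishes on $\{0\}\times K$. Conversely, any zero of $V^*$ is
a minimum. At such a point $V^{*\prime}=0$, and \eqref{eq:HJB} forces $e=0$.
Hence, for each $p>0$, the minimum and the maximum over $y\in K$ of
$V^*(e,y)+\frac p2\|\tilde W_c\|^2+\frac12\|\tilde W_a\|^2$ are continuous
positive definite functions of $Z$. On a closed ball about the origin, any such
function lies between two class $\mathcal K$ functions of $\|Z\|$
\cite[Lemma 4.3]{Khalil}, or equivalently of $\|Z\|^2$. Use the minimum with
$p=\underline\gamma$ and the maximum with $p=1/\underline\varphi$.
\end{IEEEproof}

The matching condition in Lemma~\ref{lem:V} is used tacitly in
\cite[Lemma 2]{KDBD} and is stated in \cite[Assumption 2]{KAWD}. It adds no
restriction, because it holds whenever $\overline{v_l}$ exists. Indeed, in that
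case $V^*(0,x_d(t))=0$, so the optimal motion from this point has $e\equiv0$
and $\mu\equiv0$, which is the matching condition.

\subsection{Gain conditions and main result}

Let $\|Z(t_0)\|\leq Z_0$ and $\eta_{a12}\triangleq\eta_{a1}+\eta_{a2}$, and
define
\[
\iota\triangleq\frac{(\eta_{a2}\overline W+\iota_4)^2}{\eta_{a12}}
+2\eta_c\iota_1^2+\frac{\iota_3}{4},\qquad
\kappa\triangleq\min\left(\frac{\underline q}{2},
\frac{\eta_c\lambda}{8\underline\varphi},\frac{\eta_{a12}}{24}\right),\qquad
z_0\triangleq\max\left(Z_0^2,\frac{\iota}{\kappa}\right).
\]
The constant $\iota$ is the same as in \cite{KDBD}. The gain conditions are
\begin{equation}\label{eq:gains}
\eta_{a12}\geq3\eta_c\iota_2^2\overline Z,\qquad
\underline q\geq2\eta_c(\overline{\epsilon'}L_F)^2,\qquad
\eta_{a1}^2\leq\eta_{a12}\eta_c\lambda\underline\gamma,
\end{equation}
and the set $\mathcal Z$ is required to be large enough that
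\begin{equation}\label{eq:size}
z_0<\overline Z,\qquad \overline{v_l}(z_0)<\underline{v_l}(\overline Z).
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:g}--\ref{as:PE} hold. Let $\underline\gamma>0$ be any
constant satisfying \eqref{eq:Plower}, and let
$\underline{v_l},\overline{v_l}$ be any class $\mathcal K$ functions satisfying
\eqref{eq:K}. If \eqref{eq:gains} and \eqref{eq:size} hold, then the solution
under \eqref{eq:control} and \eqref{eq:update} exists for all $t\geq t_0$ and
satisfies $\|Z(t)\|^2<\overline Z$. The tracking error and the policy error are
ultimately bounded, with
\[
\limsup_{t\to\infty}\|Z\|^2\leq
b\triangleq\underline{v_l}^{-1}\left(\overline{v_l}(\iota/\kappa)\right),
\qquad
\limsup_{t\to\infty}\|\mu-\mu^*\|_R
\leq\tfrac12\left(\sqrt{\iota_2b}+\sqrt{\iota_3}\right).
\]
\end{thm}
\begin{IEEEproof}
Let $C\triangleq\tilde W_c^\top P\tilde W_c$. The three terms of $V_L$ are
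differentiated in turn, at a time when $Z\in\mathcal Z$.

\emph{Value function.} By \eqref{eq:HJB} and \eqref{eq:policyerror},
\[
\dot V^*=-e^\top Qe-\tfrac14V^{*\prime}\mathcal GV^{*\prime\top}
+\tfrac12V^{*\prime}\mathcal G\epsilon^{\prime\top}
+\tfrac12V^{*\prime}\mathcal G\sigma^{\prime\top}\tilde W_a.
\]
Since $\mathcal G\geq0$, the two middle terms sum to at most
$\frac14\epsilon'\mathcal G\epsilon^{\prime\top}$. Using
$V^{*\prime}=W^\top\sigma'+\epsilon'$ and \eqref{eq:bounds},
\begin{equation}\label{eq:value}
\dot V^*\leq-\underline q\|e\|^2+\iota_4\|\tilde W_a\|+\frac{\iota_3}{4}.
\end{equation}

\emph{Critic.} By \eqref{eq:update}, \eqref{eq:Pdot}, and
$\Delta=\delta+\tilde W_c^\top\omega$,
\[
\dot C=-\eta_c\lambda C
+\frac{\eta_c}{\rho}\left((\tilde W_c^\top\omega)^2
+2\delta\,\tilde W_c^\top\omega\right)
=-\eta_c\lambda C+\frac{\eta_c}{\rho}\left(\Delta^2-\delta^2\right)
\leq-\eta_c\lambda C+\eta_c\Delta^2.
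\]
By \eqref{eq:Delta} and \eqref{eq:bounds},
$|\Delta|\leq\overline{\epsilon'}L_F\|e\|
+\frac14\iota_2\|\tilde W_a\|^2+\iota_1$. Since
$(\alpha_1+\alpha_2+\alpha_3)^2\leq2\alpha_1^2+4\alpha_2^2+4\alpha_3^2$ and
$\|\tilde W_a\|^2\leq\overline Z$,
\[
\Delta^2\leq2(\overline{\epsilon'}L_F)^2\|e\|^2
+\tfrac14\iota_2^2\overline Z\|\tilde W_a\|^2+4\iota_1^2.
\]
The first two conditions in \eqref{eq:gains} now give
\begin{equation}\label{eq:critic}
\tfrac12\dot C\leq-\frac{\eta_c\lambda}{2}C+\frac{\underline q}{2}\|e\|^2
+\frac{\eta_{a12}}{24}\|\tilde W_a\|^2+2\eta_c\iota_1^2.
\end{equation}

\emph{Actor.} By \eqref{eq:update},
$\dot{\tilde W}_a=-\eta_{a12}\tilde W_a+\eta_{a1}\tilde W_c+\eta_{a2}W$. The
third condition in \eqref{eq:gains} and \eqref{eq:Plower} give
\[
\eta_{a1}\|\tilde W_a\|\|\tilde W_c\|
\leq\sqrt{\eta_{a12}\|\tilde W_a\|^2\cdot\eta_c\lambda C}
\leq\tfrac23\eta_{a12}\|\tilde W_a\|^2+\tfrac38\eta_c\lambda C,
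\]
and therefore
\begin{equation}\label{eq:actor}
\frac12\frac{d}{dt}\|\tilde W_a\|^2
\leq-\frac{\eta_{a12}}{3}\|\tilde W_a\|^2+\frac{3\eta_c\lambda}{8}C
+\eta_{a2}\overline W\|\tilde W_a\|.
\end{equation}

Add \eqref{eq:value}--\eqref{eq:actor}, and bound
$(\eta_{a2}\overline W+\iota_4)\|\tilde W_a\|$ by
$\frac14\eta_{a12}\|\tilde W_a\|^2
+(\eta_{a2}\overline W+\iota_4)^2/\eta_{a12}$. With
$S\triangleq\|e\|^2+\underline\varphi C+\|\tilde W_a\|^2$, the result is
\begin{equation}\label{eq:main}
\dot V_L\leq-\frac{\underline q}{2}\|e\|^2-\frac{\eta_c\lambda}{8}C
-\frac{\eta_{a12}}{24}\|\tilde W_a\|^2+\iota\leq-\kappa S+\iota.
\end{equation}

\emph{Boundedness.} What remains is the usual sublevel set argument. If
$S\leq\overline Z$, then the second inequality in \eqref{eq:K}, with
$(\underline\varphi P)^{1/2}\tilde W_c$ in place of $\tilde W_c$, reads
$V_L\leq\overline{v_l}(S)$. Thus, while $Z\in\mathcal Z$, for every
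$z\in[0,\overline Z]$,
\begin{equation}\label{eq:level}
V_L>\overline{v_l}(z)\ \Longrightarrow\ S>z\ \Longrightarrow\
\dot V_L<\iota-\kappa z.
\end{equation}
Initially, $S\leq\|Z\|^2\leq z_0<\overline Z$, because
$\underline\varphi P(t_0)\leq I$. Hence $V_L\leq\overline{v_l}(z_0)$ at $t_0$,
and by \eqref{eq:level} with $z=z_0$ this persists as long as $Z$ stays in
$\mathcal Z$. At a first time with $\|Z\|^2=\overline Z$, it would follow that
$\underline{v_l}(\overline Z)\leq V_L\leq\overline{v_l}(z_0)$, contrary to
\eqref{eq:size}. So $\|Z\|^2<\overline Z$ throughout. Then
$\|\psi\|\leq\|\omega\|$ is bounded, and \eqref{eq:Plower} and \eqref{eq:Pdot}
confine $\Gamma$ to a compact set of positive definite matrices. The solution
therefore exists for all $t\geq t_0$.

For each $z\in(\iota/\kappa,\overline Z]$, \eqref{eq:level} gives
$V_L\leq\overline{v_l}(z)$ for all
$t\geq t_0+\overline{v_l}(z_0)/(\kappa z-\iota)$. Letting
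$z\downarrow\iota/\kappa$ and using \eqref{eq:K} gives the ultimate bound on
$Z$. Finally, \eqref{eq:policyerror} and \eqref{eq:bounds} give
$\|\mu-\mu^*\|_R\leq\frac12(\sqrt{\iota_2}\|\tilde W_a\|+\sqrt{\iota_3})$.
\end{IEEEproof}

\subsection{The original gain conditions}

It remains to compare constants with \cite{KDBD}, where PE holds on all of
$[t_0,\infty)$ and $\underline\varphi,\overline\varphi$ denote constants with
$\underline\varphi I\leq\Gamma(t)\leq\overline\varphi I$ for all $t\geq t_0$.
The conditions \cite[(35)]{KDBD} include, for some $\xi_1,\xi_2>0$,
\begin{equation}\label{eq:oldgains}
\eta_{a12}>\max\left(\eta_{a1}\xi_2,\,3\eta_c\iota_2^2\overline Z\right),\qquad
\eta_c\lambda\underline\gamma\xi_2>\eta_{a1},\qquad
\xi_1>2\overline{\epsilon'}L_F,\qquad
\underline q>\eta_cL_F\overline{\epsilon'}\xi_1,
\end{equation}
along with further inequalities, four of which are upper bounds on $T$. The
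constant $\overline Z$ is given by \cite[(34)]{KDBD} as
\begin{equation}\label{eq:oldZ}
\underline{v_l}(\overline Z)
=\overline{v_l}\left(\max\left(Z_0^2,
\frac{\varpi_{10}T}{\varpi_{11}}\right)\right)+\iota T.
\end{equation}
Here $\varpi_{10}$ is $\iota$ plus terms that are nonnegative under
\cite[(35)]{KDBD}, and
$\varpi_{11}=\frac1{16}\min(\eta_c\underline\psi\varpi_7,\,
2\varpi_0\underline qT,\,\varpi_3\eta_{a12}T)$, where
\[
\varpi_0=\frac{1-6nT^2L_F^2}{2},\qquad
\varpi_3=\frac{1-6N\eta_{a12}^2T^2}{2},\qquad
\varpi_7=\frac{\nu^2\underline\varphi^2}
{2(\nu^2\underline\varphi^2+\eta_c^2\overline\varphi^2T^2)}.
\]
These hypotheses are read in the way they are used in the proof in \cite{KDBD}.
\begin{enumerate}
\item The constant $\underline\gamma$ is not defined there. It serves as a
lower bound on $\Gamma^{-1}$, as in \eqref{eq:Plower}.
\item The functions $\underline{v_l},\overline{v_l}$ are obtained there from
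the bounds on $V^*$ and $\Gamma$, as in \eqref{eq:K}. They are introduced with
the argument $\|Z\|$, but \eqref{eq:oldZ} and the final bounds apply them to
$\|Z\|^2$. The squared argument is adopted here.
\item The constants in \eqref{eq:bounds} are computed on a set containing
$\mathcal Z$. Selecting that set is the purpose of \cite[Algorithm 1]{KDBD}.
\item The constant $\varpi_{11}$ is positive, since otherwise the ultimate
bound in \cite{KDBD} is undefined.
\end{enumerate}

\begin{cor}[Theorem 1 of \cite{KDBD}]\label{cor:source}
Under the hypotheses of \cite[Theorem 1]{KDBD}, read as above, the tracking
error and the policy error are ultimately bounded. Moreover,
$\|Z(t)\|^2<\overline Z$ for all $t\geq t_0$, and
\[
\limsup_{t\to\infty}\|Z\|^2\leq
\underline{v_l}^{-1}\left(\overline{v_l}
\left(\frac{\varpi_{10}T}{\varpi_{11}}\right)\right).
\]
\end{cor}
\begin{IEEEproof}
Eliminating $\xi_1$ and $\xi_2$ from \eqref{eq:oldgains} gives
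\eqref{eq:gains}. Integrating \eqref{eq:Pdot} over $[t_0,t_0+kT]$ and using
$0<P\leq I/\underline\varphi$ gives
$\eta_ck\underline\psi\leq(1+\eta_c\lambda kT)/\underline\varphi$ for every
positive integer $k$. Hence $\underline\psi/T\leq\lambda/\underline\varphi$.
Since $\varpi_0,\varpi_3,\varpi_7\leq\frac12$,
\[
\frac{\varpi_{11}}{T}\leq
\min\left(\frac{\eta_c\lambda}{32\underline\varphi},
\frac{\underline q}{16},\frac{\eta_{a12}}{32}\right)\leq\kappa,
\qquad\text{so}\qquad
\frac{\iota}{\kappa}\leq\frac{\varpi_{10}T}{\varpi_{11}}.
\]
Then \eqref{eq:oldZ} gives
$\underline{v_l}(\overline Z)>\overline{v_l}(z_0)\geq\underline{v_l}(z_0)$,
which implies \eqref{eq:size}. Theorem~\ref{thm:main} gives all the claims.
\end{IEEEproof}

The ultimate bound in \cite{KDBD} is that of Corollary~\ref{cor:source} with
$\iota T$ added to the argument of $\underline{v_l}^{-1}$.

\section{Conclusion}

The tracking theorem of \cite{KDBD} follows from the pointwise inequality
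\eqref{eq:main}. In Theorem~\ref{thm:main}, excitation is used only to obtain
$\underline\gamma$, so no separate upper bound on the excitation interval is
imposed. As in \cite{KDBD}, the result requires a known model, a continuously
differentiable value function, and PE along the closed-loop solution. The gain
conditions are sufficient conditions, and it is not claimed that they can be
met for every plant and basis.

\end{document}
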